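# Scheduling of EV Battery Swapping: A Short Proof of the Bound on Non-Binary Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract**—You *et al.* assign electric vehicles (EVs) to $N_w$ battery stations by solving a convex relaxation, and their main theorem bounds by $N_w(N_w-1)/2$ the number of EVs that are split among stations. This note proves the bound by the pigeonhole principle and one exchange of four entries. It uses no case analysis, graph theory, linear algebra or duality. The theorem was stated for every optimal solution, which is false when travel costs tie, and its original proof aims at the existence of one such solution. A single argument here shows that some optimal solution always obeys the bound, and that all of them do when there is no tie. The latter statement is sharp.

## I. Introduction

### A. Motivation

In [1], [2] You *et al.* study how to direct EVs to battery swapping stations so as to balance travel distance against the cost of supplying the stations through a distribution grid. The distributed algorithms of [2] let the assignment variables range over $[0,1]$, so an EV may end up divided among several stations. Such an EV is called *critical*, and its assignment has to be rounded. The case for rounding rests on [2, Theorem 1], according to which an optimal solution has at most $N_w(N_w-1)/2$ critical EVs, however large the fleet.

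The quantifier needs care. The arXiv text of [2] asserts the bound for an arbitrary optimal solution, whereas its appendix argues that a suitable optimal solution exists. The literal assertion cannot be proved, since identical EVs can all be critical at an optimum (Sec. IV). This note proves the existence statement with no added hypothesis, and the literal assertion whenever travel costs do not tie.

The simplification comes from the order of the steps. Counting first produces two EVs that share two stations, so no longer cycle of EVs and stations has to be found. Naming those two EVs according to the sign of one number then leaves only one case.

### B. Literature

You *et al.* [2, Appendix A] already exchange load between two EVs and two stations, and they count pairs of stations. The present proof descends from theirs. They distinguish two orderings of four partial sums and two orderings of the distances, and work out one of the four resulting cases through a further three-way comparison. My comparison is with the arXiv text. I recall that the journal version words the theorem as an existence statement, though I have not checked this, and I claim no priority for that correction.

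The simplest other proof of existence that I know comes from the transportation problem [3], [4, Ch. 3]. With $A$ EVs and fixed station totals, some optimal assignment has an acyclic support, hence at most $A+N_w-1$ positive entries and at most $N_w-1$ critical EVs. Lenstra *et al.* [5] use this kind of count to round machine schedules. Vayer [6, Sec. 2.2] gives a self-contained proof of the support bound by cancelling cycles in an optimal solution of smallest support. I borrow the choice of a smallest support from this classical argument. The four-entry exchange is also standard, and its idea goes back to Monge; see [6, Sec. 2.1].

For a bound on *all* optimal solutions, the closest work is in fair division. Sandomirskiy and Segal-Halevi [7, Remark 3.5] show that, for non-degenerate valuations, every fractionally Pareto-optimal allocation among $n$ agents has at most $n(n-1)/2$ sharings. They deduce this from a characterization of such allocations by welfare weights. The absence of ties below is the additive analogue of their non-degeneracy.

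Sec. II sets up the problem and Sec. III states the bound. Sec. IV gives two examples, and Sec. V concludes. The proof is in Appendix A and uses none of the results above.

## II. Problem Formulation

The notation follows [2]. Let $\mathbb A$ be a set of $A$ EVs and $\mathbb N_w$ a set of $N_w$ stations. EV $a$ has driving range $\gamma_ac_a$ and is at distance $d_{aj}$ from station $j$. Station $j$ holds $M_j$ batteries, of which $m_j$ are fully charged, and it charges each depleted battery at rate $r$.

A relaxed assignment is a matrix $u=(u_{aj})$ with a row for each EV and a column for each station. Write $u_j:=\sum_a u_{aj}$ for its column sums. The set $\mathbb U$ of admissible assignments is defined by

$$u_{aj}\ge 0,\qquad u_{aj}=0\ \text{ if } d_{aj}>\gamma_ac_a, \tag{1a}$$

$$\sum_{j}u_{aj}=1,\qquad u_j\le m_j, \tag{1b}$$

for all $a\in\mathbb A$ and $j\in\mathbb N_w$. These conditions imply $u_{aj}\le1$.

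The vector $x=(w,s,s^g,v,l,S)$ collects the station loads, net injections, generation, squared voltage and current magnitudes, and line flows. It lies in the set $\mathbb X$ given by limits on voltages, generation and line flows, together with the relaxed *DistFlow* equations

$$
\begin{aligned}
s_j&=s_j^g-s_j^b-w_j, &\qquad \sum_{k:\,j\to k}S_{jk}&=S_{ij}-z_{ij}l_{ij}+s_j,\\
v_jl_{jk}&\ge|S_{jk}|^2, & v_j-v_k&=2\,\mathrm{Re}(z_{jk}^HS_{jk})-|z_{jk}|^2l_{jk}.
\end{aligned}\tag{2}
$$

Here $s^b$ is the background load, $z$ gives the line impedances, $i$ is the parent of bus $j$, and $w_j=0$ at buses without a station. The form of $\mathbb X$ matters only in Sec. IV.

Let $f(x)$ be the generation cost, a function of $s^g$, and let $g(u):=\alpha\sum_{a,j}d_{aj}u_{aj}$ be the travel cost with weight $\alpha\ge0$. The relaxation, in the form [2, (10)], is

$$
\begin{aligned}
\min_{x\in\mathbb X,\ u\in\mathbb U}\quad & f(x)+g(u)\\
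\text{s.t.}\quad & w_j=r(M_j-m_j+u_j),\quad j\in\mathbb N_w.
\end{aligned}\tag{3}
$$

## III. Non-Binary Assignments

### A. The bound

Say that EV $a$ *uses* station $j$ if $u_{aj}>0$. It is *critical* if $u_{aj}<1$ for all $j$, or equivalently, by (1), if it uses at least two stations. A *tie* consists of EVs $a\ne b$ and stations $j\ne k$, both within range of both EVs, such that

$$\alpha(d_{aj}+d_{bk})=\alpha(d_{ak}+d_{bj}).$$

**Theorem 1.** *Let $(x^*,u^*)$ be an optimal solution of (3).*

*(a) There is an optimal solution $(x^*,u)$ with at most $N_w(N_w-1)/2$ critical EVs.*

*(b) If there is no tie, then $u^*$ itself has at most $N_w(N_w-1)/2$ critical EVs.*

Appendix A proves both parts at once.

**Remark 1.**

1) Part (a) keeps $x^*$. If the power flow relaxation is exact at the given optimum, it therefore remains exact.

2) Part (b) applies with probability one when $\alpha>0$, the stations occupy distinct points of the plane, distances are Euclidean, and EV locations are independent and have densities. Indeed, each level set of the difference of the distances to two stations lies in a hyperbola or a line. Hence $d_{aj}-d_{ak}$ and $d_{bj}-d_{bk}$ are independent and have no atoms, so they almost surely differ. This covers the simulation model of [2].

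3) The proof works unchanged if any function of the column sums is added to the objective. It thus applies to the $u$-update in the ADMM algorithm [2, (12b)], which minimizes $g(u)$ plus such a function over $\mathbb U$. Without ties, every exactly computed update obeys the bound, whether or not the iterates converge.

### B. Comparison with earlier proofs

Compared with [2], the proof needs no partial sums, no orderings and no cases. It also shows why repeated exchanges must stop, a point that the arXiv text leaves implicit.

The transportation proof builds the support graph, perturbs along a cycle of arbitrary length, bounds the number of edges in a forest, and converts that bound into a count of critical EVs. Its linear programming version relies instead on the existence of an optimal basic solution and on the rank of the constraints. Here one pigeonhole count and one explicit exchange replace those steps. The ingredients are old, and the gain lies in needing fewer of them.

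The longer argument does yield the better constant $N_w-1$ in part (a). In part (b) that constant is false for $N_w\ge3$, as the second example below shows.

## IV. Examples

Any minimizer $\bar u$ of $g$ over $\mathbb U$ is part of an optimal solution of (3) on a suitable feeder. Take a radial feeder with no background load whose voltage limits allow $v\equiv1$. Set the generation limits so that $s_j^g$ must equal $r(M_j-m_j+\bar u_j)$ at each station and zero elsewhere. Then $w=s^g$, $s=0$, $S=0$, $l=0$, $v\equiv1$ satisfy (2) and are feasible together with $\bar u$. Since $f$ is constant on $\mathbb X$, this solution is optimal.

**Ties cannot be ignored:** Let $N_w\ge2$, let each station have $m$ charged batteries, and place $A=mN_w$ EVs at one point within range of all stations. Then (1b) forces $u_j=m$ for every $j$, so all $u\in\mathbb U$ have the same station loads and the same travel cost. On any feeder for which (3) has an optimum, the assignment $u_{aj}\equiv1/N_w$ is therefore optimal. All $A$ EVs are critical, and $A$ is arbitrarily large. Already $N_w=A=2$ contradicts the literal wording of [2, Theorem 1].

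**Part (b) is sharp:** Join every two stations by a separate road of length 2, and place one EV with range 2 at the midpoint of each road. Thus $A=N_w(N_w-1)/2$; take $m_j=A$ for all $j$. Each EV is at distance 1 from the ends of its road and at distance 3 from all other stations. No two EVs can reach the same two stations, so there is no tie. Every $u\in\mathbb U$ has travel cost $\alpha A$. Dividing each EV equally between the ends of its road is therefore optimal on the feeder above, and it makes all $N_w(N_w-1)/2$ EVs critical.

## V. Concluding Remarks

The bound of You *et al.* follows from one count and one exchange, with no assumption on the grid model or the generation cost. It always holds for some optimal solution. In the absence of ties it holds for every optimal solution, and in that form it cannot be improved.

## Appendix A: Proof of Theorem 1

Suppose an optimal solution $(x^*,u)$ has more than $N_w(N_w-1)/2$ critical EVs. Each of them uses a pair of stations, so by the pigeonhole principle two EVs $a\ne b$ both use the same stations $j\ne k$. Name the two EVs so that

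$$\delta:=\alpha\,(d_{aj}+d_{bk}-d_{ak}-d_{bj})\le0,$$

which is possible because interchanging them negates $\delta$. With $t:=\min\{u_{ak},u_{bj}\}>0$, replace

$$
\begin{pmatrix}u_{aj}&u_{ak}\\ u_{bj}&u_{bk}\end{pmatrix}
\quad\text{by}\quad
\begin{pmatrix}u_{aj}+t&u_{ak}-t\\ u_{bj}-t&u_{bk}+t\end{pmatrix}.
$$

Entries stay nonnegative, zeros stay zero, and no row or column sum changes. The new assignment is thus feasible with the same $x^*$, and the objective changes by $t\delta\le0$.

Optimality forces $\delta=0$, which is a tie. This proves (b).

Moreover, the new assignment is optimal and, by the choice of $t$, has fewer positive entries than $u$. Hence an optimal solution $(x^*,u)$ in which $u$ has the fewest positive entries obeys the bound. This proves (a). ∎
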